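# Optimal Discrepancy Estimates for Acceptance-Rejection Samplers Using Scrambled Stratified Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the optimal order of the star discrepancy of acceptance-rejection sampling for densities on $[0,1]^{s-1}$, $s\ge3$, whose subgraph has a boundary of finite Minkowski content. For such densities Zhu and Dick obtained the order $N^{-1/2-1/(2s)}\sqrt{\log N}$ with stratified inputs. First we remove the logarithm, for all $s\ge2$, by taking the stratified inputs from a scrambled net. No driver chosen independently of the density does better. Further we improve the rate to $N^{-1/2-1/(2(s-1))}$, under the same assumption and with the same number of density evaluations, by letting the acceptance thresholds respond to earlier decisions. This rate is optimal among all randomized algorithms based on values of the density. The same sampler attains the optimal rate $N^{-1/2-r/(s-1)}$ for densities of smoothness $r<(s-1)/2$.

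## 1 Introduction

A simulation algorithm turns a stream of uniform inputs, the driver sequence, into samples from a target distribution. Drivers that are more evenly spread than independent random numbers can give more accurate samples. The acceptance-rejection algorithm is a basic test of this idea. Given an unnormalized density $\psi\le L$ on $[0,1]^{s-1}$, it takes $M$ driver points in $[0,1]^s$, keeps the $N$ points below the graph of $\psi/L$, and discards their last coordinate.

Zhu and Dick [16] proved a star discrepancy bound of order $N^{-1/s}$ for deterministic nets, under a convexity-type assumption. They also showed that every fixed driver has discrepancy at least of order $N^{-2/(s+1)}$ for some concave density. In [18] they reached $N^{-2/3}$ for $s=2$ and densities with non-vanishing curvature. The work closest to ours is their paper [17], which follows the method of Beck [5] and places independent uniform points in $M$ congruent subcubes. Its Theorem 1 assumes that the boundary of the subgraph has finite Minkowski content, and gives, for large $N$ and with positive probability, a star discrepancy of order
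$$N^{-\frac12-\frac1{2s}}\sqrt{\log N}.\tag{1}$$
To our knowledge, (1) is still the best bound for an acceptance-rejection sampler under this assumption.

Several related results concern other settings. For one fixed test set, scrambled nets give a root mean square error of order $M^{-1/2-1/(2s)}$; see He and Wang [13]. This does not control the supremum over test sets. Aistleitner and Dick [1] showed that every measure admits point sets with discrepancy $N^{-1}$ up to logarithms, but their argument uses full knowledge of the measure. Dick, Rudolf and Zhu [9] obtained such a rate for weighted points when the density has mixed derivatives.

In this work we improve (1) in two steps and show that each step is sharp. The upper bounds hold for each fixed density and in every moment.

- With a scrambled net as driver, the unchanged acceptance-rejection rule has discrepancy of order $N^{-1/2-1/(2s)}$ (Theorem 1). This is optimal among drivers chosen independently of $\psi$ (Theorem 3(a)).
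- With feedback in the last coordinate of the driver, the discrepancy for $s\ge3$ is of order
$$N^{-\frac12-\frac1{2(s-1)}}\tag{2}$$
under the assumption of [17] (Theorem 2, our main result). The sampler makes one pass and evaluates $\psi$ once per proposal. No algorithm using $M$ values of $\psi$ has a better worst-case order (Theorem 3(b)).

For densities of smoothness $r<(s-1)/2$ the second sampler has the optimal order $N^{-1/2-r/(s-1)}$, without knowing $r$. At $r=(s-1)/2$, which includes the case $s=2$ of [17], it attains $N^{-1}$ up to a logarithmic factor that we have not optimized.

The feedback rule and its analysis adapt the self-balancing walk of Alweiss, Liu and Sawhney [2], which Arbour et al. [3] extended to unequal probabilities. Dwivedi et al. [11] used feedback to thin independent uniform samples, and Ezeunala, Jha and Jiang [12] gave a linear feedback version. In those two papers the target is the uniform distribution, whereas here the target masses of boxes are unknown. The exponent $1/2+r/(s-1)$ and the bump functions in our lower bounds come from Bakhvalov's work on randomized integration [4]. Heinrich and Milla [14] showed that the integrals of an $L_p$ function over all anchored boxes can be approximated at the rate of a single integral. Our main technical step, Proposition 1, establishes such a uniform estimate for scrambled nets at the faster rates.

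Section 2 collects definitions. Section 3 treats the sampler driven by a scrambled net, Section 4 the sampler with feedback, and Section 5 the lower bounds.

## 2 Preliminaries

Throughout, $s\ge2$ and $\psi:[0,1]^{s-1}\to[0,L]$ is measurable with $C=\int\psi>0$. We put $f=\psi/L$, $\alpha=C/L$ and
$$A=\{\boldsymbol z\in[0,1]^s:\ \psi(z_1,\dots,z_{s-1})\ge Lz_s\}.$$
Lebesgue measure is denoted by $\lambda$, and boxes are axis-parallel and half-open. We write $\|\cdot\|_p$ for the $L_p$ norm of a function or of a random variable, and $\|\cdot\|_\infty$ for the supremum norm. Auxiliary results are stated in a dimension $d$, which will be $s$ or $s-1$.

**Definition 1 (star discrepancy).** For $Y_N=\{\boldsymbol y_1,\dots,\boldsymbol y_N\}\subset[0,1]^{s-1}$ let
$$D^*_{N,\psi}(Y_N)=\sup_{\boldsymbol z\in[0,1]^{s-1}}\Big|\frac1N\sum_{n=1}^N1_{[\boldsymbol 0,\boldsymbol z)}(\boldsymbol y_n)-\frac1C\int_{[\boldsymbol 0,\boldsymbol z)}\psi\Big|.$$
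For $N=0$ we set $D^*_{N,\psi}=1$.

**Definition 2 (Minkowski content).** Let $(\partial A)_\varepsilon$ be the set of points of $\mathbb R^s$ within distance $\varepsilon$ of the boundary of $A$. We say that $\partial A$ admits a Minkowski content if $\mathcal M_A=\lim_{\varepsilon\to0}\lambda((\partial A)_\varepsilon)/(2\varepsilon)$ exists and is finite.

**Definition 3 (smoothness).** Split $[0,1)^d$ into $k^d$ cubes of side $1/k$. Let $\mathcal P_k$ consist of the functions that are polynomials of degree at most $d$ on each cube. For $0<r\le d/2$ and $K\ge1$, let $\mathcal S_d(r,K)$ be the set of measurable $g:[0,1]^d\to[0,1]$ with
$$\inf_{P\in\mathcal P_k}\|g-P\|_2\le Kk^{-r}\qquad\text{for all }k\in\mathbb N.$$

By standard polynomial approximation, a $[0,1]$-valued function of Hölder or $L_2$-Sobolev smoothness $r$ lies in $\mathcal S_d(r,K)$ for some $K$.

**Definition 4 (scrambled nets).** Let $b\ge2$ and $m>t\ge0$ be integers. An elementary interval of order $k_1+\dots+k_d$ is a box $\prod_j[c_jb^{-k_j},(c_j+1)b^{-k_j})\subseteq[0,1)^d$ with integers $c_j,k_j\ge0$. Points $\boldsymbol a_1,\dots,\boldsymbol a_M$, where $M=b^m$, form a $(t,m,d)$-net in base $b$ if every elementary interval $R$ of order at most $m-t$ contains exactly $M\lambda(R)$ of them.

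Take independent uniform permutations $\pi_{j,w}$ of $\{0,\dots,b-1\}$, one for each coordinate $j$ and each finite word $w$ of digits. The scrambled point $\boldsymbol x_n$ is obtained by applying $\pi_{j,w}$ to each digit of $a_{n,j}$, where $w$ is the word of the preceding digits of $a_{n,j}$.

This randomization is due to Owen [15]. Each $\boldsymbol x_n$ is uniform on $[0,1)^d$, and almost surely the scrambled points again form a $(t,m,d)$-net. Nets exist for all $m>t$ in base $2$ with $t$ depending only on $d$, and with $t=0$ in every prime base $b\ge d$; see [8].

Constants implied by $\lesssim$ may depend on $b,t$, the dimension, the smoothness $r$ and the moment order $q$. They never depend on $m$, $K$, the functions involved, or the auxiliary exponent $p$.

## 3 Acceptance-Rejection Sampler Using Scrambled Stratified Inputs

**Algorithm 1.** Let $\psi$ and $L$ be given.

i) Generate a scrambled $(t,m,s)$-net $\boldsymbol x_1,\dots,\boldsymbol x_M$ in base $b$.

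ii) Accept $\boldsymbol x_n$ if $\boldsymbol x_n\in A$, and reject it otherwise.

iii) Return the set $Y_N$ of projections of the accepted points onto the first $s-1$ coordinates.

If $t=0$ and $s$ divides $m$, each of the $M$ congruent subcubes contains exactly one driver point, uniformly distributed in that subcube. The only difference from [17] is then that the points are dependent.

### 3.1 A Maximal Inequality for Scrambled Nets

For a scrambled $(t,m,d)$-net and a bounded measurable function $g$, put
$$Z(g)=\sum_{n=1}^Mg(\boldsymbol x_n)-M\int g,\qquad Z^*(g)=\sup_{\boldsymbol z\in[0,1]^d}|Z(g1_{[\boldsymbol 0,\boldsymbol z)})|.$$
Let $|g|_p=M^{1/p}\|g\|_p$ be the $L_p$ norm for the measure $M\lambda$. For $p\ge2$,
$$|g|_p\le|g|_2^{2/p}\|g\|_\infty^{1-2/p}\le|g|_2+\|g\|_\infty.\tag{3}$$
An interval of length at most $2/M$ meets at most three $b$-adic intervals of length $b^{t-m}$. Hence
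$$\#\{n:\ y\le x_{n,j}<y+2/M\}\le3b^t\qquad\text{for all }y\text{ and }j.\tag{4}$$

We use Burkholder's inequality [7]: if $2\le p<\infty$ and $X_1,\dots,X_k$ are martingale differences in a Hilbert space, the first not necessarily centred, then the $L_p$ norms of $|\sum X_i|$ and $(\sum|X_i|^2)^{1/2}$ are within a factor $p-1$ of each other. The next lemma is its standard iteration.

**Lemma 1.** Let $X_{\boldsymbol w}$, $\boldsymbol w=(w_1,\dots,w_d)$, be a finite array of bounded random variables on a product of $d$ filtered probability spaces. Suppose that for each $j$, with the other indices and variables fixed, $w_j\mapsto X_{\boldsymbol w}$ is a martingale difference sequence for the $j$th filtration. Then for $2\le p<\infty$ the norms $\|\sum X_{\boldsymbol w}\|_p$ and $\|(\sum X_{\boldsymbol w}^2)^{1/2}\|_p$ are within a factor $p^d$ of each other.

*Proof.* For $0\le j\le d$ let
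$$U_j=\Big(\sum_{w_1,\dots,w_j}\Big(\sum_{w_{j+1},\dots,w_d}X_{\boldsymbol w}\Big)^2\Big)^{1/2}.$$
With all variables but the $j$th fixed, $U_{j-1}$ is the Euclidean norm of a sum of vector-valued martingale differences indexed by $w_j$, and $U_j$ is their square function. Apply Burkholder's inequality and integrate over the other variables, for $j=1,\dots,d$. ∎

The first consequence is a moment bound of Rosenthal type. We need only that its constant grows polynomially in $p$.

**Lemma 2.** Let $p\in\{2,4,8,\dots\}$ and $B_p=2b^{t+d}p^{4d}$. Every bounded measurable $g$ satisfies
$$\|Z(g)\|_p\le B_p(|g|_2+|g|_p).$$

*Proof.* Since $\|Z(g)\|_p\le2M\|g\|_p$, we may assume by approximation that $g$ is constant on the $b$-adic cubes of some side length.

Let $E_k$ denote averaging over the $b$-adic intervals of length $b^{-k}$ in one variable, with $E_{-1}=0$. For $\boldsymbol k\in\mathbb N_0^d$ let $g_{\boldsymbol k}=\bigotimes_j(E_{k_j}-E_{k_j-1})g$. Then $g=\sum g_{\boldsymbol k}$ is a finite orthogonal sum. Put $G=\sum g_{\boldsymbol k}^2$. Orthogonality and Lemma 1 on $[0,1)^d$ give
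$$|G|_1=|g|_2^2,\qquad|G|_{p/2}\le p^{2d}|g|_p^2.\tag{5}$$
Write $|\boldsymbol k|=\sum k_j$. If $|\boldsymbol k|\le m-t$, the net property gives $Z(g_{\boldsymbol k})=0$. The other $g_{\boldsymbol k}$ have integral zero. Therefore
$$Z(g)=\sum_{|\boldsymbol k|>m-t}\ \sum_{n=1}^Mg_{\boldsymbol k}(\boldsymbol x_n).$$

Give the term $(\boldsymbol k,n)$ a label $\boldsymbol w$ as follows. If $k_j=0$, let $w_j=*$. Otherwise let $w_j$ be the word of the first $k_j-1$ digits of $a_{n,j}$. The label determines $\boldsymbol k$. Let $X_{\boldsymbol w}$ be the sum of the terms with label $\boldsymbol w$.

Order the values of $w_j$ with $*$ first and then by increasing length, and reveal the permutations $\pi_{j,w_j}$ in this order. If $w_j=*$, then $X_{\boldsymbol w}$ depends on none of them. Otherwise it depends only on those indexed by $w_j$ and its prefixes. Before $\pi_{j,w_j}$ is revealed, the first $k_j-1$ digits of each relevant $x_{n,j}$ are known and the next digit is uniform. So $X_{\boldsymbol w}$ has conditional mean zero, and Lemma 1 applies.

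Terms with the same label come from points $\boldsymbol a_n$ in one elementary interval of order greater than $m-t-d$. There are at most $b^{t+d}$ such points. The Cauchy–Schwarz inequality now gives
$$\|Z(g)\|_p^2\le b^{t+d}p^{2d}\Big\|\sum_nG(\boldsymbol x_n)\Big\|_{p/2}.\tag{6}$$
For $p=2$ the last norm equals $|g|_2^2$, which proves the claim. For $p\ge4$ we use induction, the inequality $|G|_2\le|G|_1+|G|_{p/2}$, and (5):
$$\Big\|\sum_nG(\boldsymbol x_n)\Big\|_{p/2}\le|G|_1+B_{p/2}(|G|_2+|G|_{p/2})\le2B_pp^{2d}(|g|_2^2+|g|_p^2).$$
Inserting this in (6) yields $\|Z(g)\|_p^2\le B_p^2(|g|_2^2+|g|_p^2)$. ∎

Next we pass from one box to all boxes by a dyadic decomposition, in the tradition of Bickel and Wichura [6]. The grid is adapted to $g^2$, so that the contributions of small boxes decay geometrically.

**Lemma 3.** Let $p\in\{4,8,16,\dots\}$, let $g$ be bounded and measurable, and let $\Delta_p(g)=\sup_R\|Z(g1_R)\|_p$, where $R$ runs over all boxes. Then
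$$\|Z^*(g)\|_p\lesssim p^d\Delta_p(g)+p^{5d}\big(2^{-p/4}|g|_2+m^{2d}\|g\|_\infty\big).$$

*Proof.* We may assume $\|g\|_2>0$. Let $\nu$ be the probability measure with density $\frac12(1+g^2/\|g\|_2^2)$. Its marginal distribution functions $F_j$ are continuous and satisfy $F_j(y)-F_j(x)\ge(y-x)/2$ for $x\le y$. Let $H=\lceil\log_2M\rceil$. For $\boldsymbol k\in\{0,\dots,H\}^d$ let $\mathcal R_{\boldsymbol k}$ be the partition of the cube into the $2^{|\boldsymbol k|}$ boxes
$$\prod_{j=1}^dF_j^{-1}\big([c_j2^{-k_j},(c_j+1)2^{-k_j})\big),\qquad0\le c_j<2^{k_j}.$$

Given $\boldsymbol z$, define $\boldsymbol z'$ by rounding each $F_j(z_j)$ down to a multiple of $2^{-H}$. Then $0\le z_j-z_j'\le2/M$. By binary expansion, $[\boldsymbol 0,\boldsymbol z')$ is a disjoint union of boxes, at most one from each $\mathcal R_{\boldsymbol k}$. With (4) we get
$$Z^*(g)\le\sum_{\boldsymbol k}V_{\boldsymbol k}+d(3b^t+2)\|g\|_\infty,\qquad V_{\boldsymbol k}=\max_{R\in\mathcal R_{\boldsymbol k}}|Z(g1_R)|.$$
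We use $\|V_{\boldsymbol k}\|_p^p\le\sum_{R\in\mathcal R_{\boldsymbol k}}\|Z(g1_R)\|_p^p$ and distinguish two cases according to $k^*=\max_jk_j$.

**Case 1:** $k^*\le p$. Then $\|V_{\boldsymbol k}\|_p\le2^{|\boldsymbol k|/p}\Delta_p(g)\le2^d\Delta_p(g)$. There are at most $(p+1)^d$ such $\boldsymbol k$.

**Case 2:** $k^*>p$. Each $R\in\mathcal R_{\boldsymbol k}$ satisfies $|g1_R|_2^2\le2\nu(R)|g|_2^2\le2^{1-k^*}|g|_2^2$. Also $\sum_R|g1_R|_2^2=|g|_2^2$ and $\sum_R|g1_R|_p^p=|g|_p^p$. Lemma 2 and the triangle inequality in $\ell_p$ give
$$\|V_{\boldsymbol k}\|_p\le B_p\big(2^{(1-k^*)(1/2-1/p)}|g|_2+|g|_p\big)\le B_p\big(2^{(1-k^*)/4}|g|_2+|g|_p\big).$$
Put $\sigma=2^{-p/4}|g|_2$. At most $d(j+1)^{d-1}$ vectors have $k^*=j$, so the sum over Case 2 is $\lesssim B_p(p^d\sigma+m^d|g|_p)$. Finally, (3) and $1-2/p\ge1/2$ show that
$$m^d|g|_p\le\sqrt2\,\sigma^{2/p}\big(m^{2d}\|g\|_\infty\big)^{1-2/p}\le\sqrt2\,\big(\sigma+m^{2d}\|g\|_\infty\big).$$
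Adding the two cases completes the proof. ∎

For piecewise polynomials, the net property makes $\Delta_p$ small.

**Lemma 4.** Let $l\ge0$ be an integer with $dl\le m-t$, and put $\kappa_l=m-dl+1$. For $g\in\mathcal P_{b^l}$ and $p\in\{4,8,\dots\}$,
$$\Delta_p(g)\lesssim p^{4d}\kappa_l^d\,b^{dl/2}\|g\|_2.$$

*Proof.* Let $Q$ be a $b$-adic cube of side $b^{-l}$, and first let $R\subseteq Q$ be a box. Up to a null set, each side of $R$ is the disjoint union of its maximal $b$-adic subintervals. These have length at most $b^{-l}$, and there are at most $2b$ of each length. Their products are disjoint elementary intervals that fill $R$ up to a null set. Remove from $R$ the products of order at most $m-t$, and call the remainder $R^\sharp$. Then
$$Z(1_R)=Z(1_{R^\sharp}),\qquad\lambda(R^\sharp)\le(2b)^d\sum_{j>m-t-dl}(j+1)^{d-1}b^{-dl-j}\lesssim\frac{\kappa_l^d}M.\tag{7}$$

Write $R=[\boldsymbol v,\boldsymbol v')$. For $\boldsymbol x\in R$, the fundamental theorem of calculus gives
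$$g(\boldsymbol x)=\sum_{u\subseteq\{1,\dots,d\}}\int_{[\boldsymbol v_u,\boldsymbol x_u]}\partial_ug(\boldsymbol y_u,\boldsymbol v_{-u})\,\mathrm d\boldsymbol y_u,$$
where $\partial_u$ differentiates once in each variable of $u$, and the term $u=\emptyset$ is $g(\boldsymbol v)$. Thus $g1_R=\int1_{[\boldsymbol y,\boldsymbol v')}\,\mathrm d\mu(\boldsymbol y)$ for a signed measure $\mu$ on $R$. By scaling and the equivalence of norms on polynomials of degree at most $d$, the total variation of $\mu$ is at most
$$\sum_ub^{-l|u|}\sup_Q|\partial_ug|\lesssim\gamma_Q:=\Big(b^{dl}\int_Qg^2\Big)^{1/2}.$$
The function $e_Q=\int1_{[\boldsymbol y,\boldsymbol v')^\sharp}\,\mathrm d\mu(\boldsymbol y)$ is deterministic and vanishes outside $Q$. By (7),
$$Z(g1_R)=Z(e_Q),\qquad\|e_Q\|_\infty\lesssim\gamma_Q,\qquad|e_Q|_1\lesssim\kappa_l^d\gamma_Q.$$

For an arbitrary box $R$, apply this construction to each $R\cap Q$ and put $e=\sum_Qe_Q$. Then $Z(g1_R)=Z(e)$. The summands are supported in disjoint cubes, so
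$$|e|_2^2+\|e\|_\infty^2\lesssim\kappa_l^d\sum_Q\gamma_Q^2=\kappa_l^d\,b^{dl}\|g\|_2^2.$$
The claim follows from Lemma 2 and (3). ∎

We now combine the scales, using a different exponent $p$ at each one.

**Proposition 1.** Let $g\in\mathcal S_d(r,K)$ and $1\le q<\infty$. Then
$$\|Z^*(g)\|_q\lesssim\begin{cases}KM^{1/2-r/d},&r<d/2,\\Km^{8d+1},&r=d/2.\end{cases}$$

*Proof.* Let $\Pi_l$ be the orthogonal projection onto $\mathcal P_{b^l}$, with $\Pi_{-1}=0$, and let $l_0=\lfloor(m-t)/d\rfloor$. Write
$$g=\sum_{l=0}^{l_0}g_l+e,\qquad g_l=(\Pi_l-\Pi_{l-1})g,\qquad e=g-\Pi_{l_0}g.$$
The projections act on each cube separately, so equivalence of norms gives $\|\Pi_lg\|_\infty\lesssim1$. Together with Definition 3 and $K\ge1$, this yields
$$\|g_l\|_\infty+\|e\|_\infty\lesssim1,\qquad\|g_l\|_2\lesssim Kb^{-rl},\qquad|e|_2\lesssim KM^{1/2-r/d}.$$

For $e$, let $p$ be the least power of two with $p\ge\max(4,q)$. Lemma 2 and (3) give $\Delta_p(e)\lesssim|e|_2+1$. Hence Lemma 3 gives
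$$\|Z^*(e)\|_q\lesssim KM^{1/2-r/d}+m^{2d}.$$

For $g_l$, let $p$ be the least power of two with $p\ge\max(4,q,2\kappa_l\log_2b)$. Then $p\lesssim\kappa_l$ and $2^{-p/4}|g_l|_2\le b^{dl/2}\|g_l\|_2$. Lemmas 3 and 4 give
$$\|Z^*(g_l)\|_q\lesssim\kappa_l^{6d}\big(Kb^{(d/2-r)l}+m^{2d}\big).$$

The $\kappa_l$ are distinct integers in $[1,m+1]$, and $b^{dl}=Mb^{1-\kappa_l}$. Since $Z^*$ is subadditive,
$$\|Z^*(g)\|_q\lesssim KM^{1/2-r/d}\sum_{\kappa=1}^{m+1}\kappa^{6d}b^{-(\kappa-1)(1/2-r/d)}+m^{8d+1}.$$
If $r<d/2$, the sum is bounded and $m^{8d+1}\lesssim M^{1/2-r/d}$. If $r=d/2$, the sum is $\lesssim m^{6d+1}$. ∎

### 3.2 Upper Bound on the Star Discrepancy

The assumption of [17] implies smoothness $1/2$, both for the subgraph and for the density.

**Lemma 5.** Suppose that $\partial A$ admits a Minkowski content, and let $K=2^s(1+\mathcal M_A)^{1/2}$. Then $1_A\in\mathcal S_s(1/2,K)$ and $f\in\mathcal S_{s-1}(1/2,K)$.

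*Proof.* A segment from a point of $A$ to a point outside $A$ meets $\partial A$. Splitting a translation $\boldsymbol h$ into $j$ equal steps gives
$$\int_{\mathbb R^s}|1_A(\boldsymbol x+\boldsymbol h)-1_A(\boldsymbol x)|\,\mathrm d\boldsymbol x\le j\,\lambda\big((\partial A)_{|\boldsymbol h|/j}\big)\longrightarrow2\mathcal M_A|\boldsymbol h|\qquad(j\to\infty).$$
For $\boldsymbol h=(\boldsymbol h',0)$ the left side equals $\int_{\mathbb R^{s-1}}|f(\boldsymbol x+\boldsymbol h')-f(\boldsymbol x)|\,\mathrm d\boldsymbol x$, where $f$ is extended by zero.

Let $(g,d)$ be $(1_A,s)$ or $(f,s-1)$. Since $0\le g\le1$, we obtain $\|g(\cdot+\boldsymbol h)-g\|_2^2\le2\mathcal M_A|\boldsymbol h|$ on $\mathbb R^d$. Let $P\in\mathcal P_k$ equal the mean of $g$ on each cube $Q$ of side $1/k$. Then
$$\|g-P\|_2^2=\frac{k^d}2\sum_Q\int_Q\int_Q(g(\boldsymbol x)-g(\boldsymbol y))^2\,\mathrm d\boldsymbol x\,\mathrm d\boldsymbol y\le k^d\mathcal M_A\int_{[-1/k,1/k]^d}|\boldsymbol h|\,\mathrm d\boldsymbol h\le\frac{2^d\sqrt d\,\mathcal M_A}k,$$
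which is at most $K^2/k$. ∎

The number $N$ of accepted points is random. We state our bounds in terms of
$$\bar N=\max(N,\alpha M),$$
so that they remain true with either $N$ or $\alpha M$ in place of $\bar N$. The next lemma is a variant of the normalization step in [17].

**Lemma 6.** For $Y_N\subset[0,1)^{s-1}$ let
$$\mathcal E=\sup_{\boldsymbol z}\Big|\sum_{n=1}^N1_{[\boldsymbol 0,\boldsymbol z)}(\boldsymbol y_n)-M\int_{[\boldsymbol 0,\boldsymbol z)}f\Big|.$$
Then $|N-\alpha M|\le\mathcal E$, and $\bar N^\gamma D^*_{N,\psi}(Y_N)\le2(\alpha M)^{\gamma-1}\mathcal E$ for $0\le\gamma\le1$.

*Proof.* The first claim is the case $\boldsymbol z=(1,\dots,1)$, and it implies the second if $N=0$. Otherwise let $F_N$ and $F$ be the two terms in Definition 1. They lie in $[0,1]$ and satisfy $|NF_N-\alpha MF|\le\mathcal E$. Hence both $N|F_N-F|$ and $\alpha M|F_N-F|$ are at most $\mathcal E+|N-\alpha M|\le2\mathcal E$. Multiply by $\bar N^{\gamma-1}\le(\alpha M)^{\gamma-1}$. ∎

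**Theorem 1.** Let $s\ge2$ and suppose that $\partial A$ admits a Minkowski content. For every $m>t$ and $1\le q<\infty$, the output of Algorithm 1 satisfies
$$\Big\|\bar N^{\frac12+\frac1{2s}}D^*_{N,\psi}(Y_N)\Big\|_q\lesssim(1+\mathcal M_A)^{1/2}\,(L/C)^{\frac12-\frac1{2s}}.$$

*Proof.* The expression inside the absolute value in $\mathcal E$ equals $Z(1_A1_{[\boldsymbol 0,\boldsymbol z)\times[0,1)})$. Hence $\mathcal E\le Z^*(1_A)$. Lemma 5 and Proposition 1, with $d=s$ and $r=1/2$, give $\|\mathcal E\|_q\lesssim(1+\mathcal M_A)^{1/2}M^{1/2-1/(2s)}$. Apply Lemma 6 with $\gamma=1/2+1/(2s)$. ∎

**Remark 1.** The logarithm in (1) cannot be removed for independent stratified inputs, for the reason identified by Doerr [10] for jittered sampling. Take $\psi=L$ and $M=N=k^s$. The counting errors of the boxes $[0,(i+\frac12)/k)\times[0,1)^{s-2}$, $0\le i<k$, are independent centred binomial variables with parameters $k^{s-1}$ and $1/2$. For small $c>0$ and large $k$, each exceeds $c\sqrt{k^{s-1}\log k}$ with probability at least $k^{-1/2}$. So the discrepancy is at least of order (1) with probability tending to one.

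**Remark 2.** The $L_q$-discrepancy $L_{q,N}$ is at most the star discrepancy. The proof therefore shows that $(\mathbb E[N^qL_{q,N}^q])^{1/q}$ is of order at most $M^{(1-1/s)/2}$ for Algorithm 1. For $2<q<\infty$ this improves on the exponent $(1-1/s)(1-1/q)$ in [17, Theorem 2].

## 4 Improved Rate of Convergence for an Acceptance-Rejection Sampler with Feedback

We now stratify only the proposals. The last coordinate of each driver point is tilted upwards where too many points have been accepted so far, and downwards where too few have been accepted.

Let $H=\lceil\log_2M\rceil$. Let $\mathcal D$ be the family of boxes in $[0,1)^{s-1}$ whose sides are dyadic intervals of length at least $2^{-H}$. Each point of the cube lies in exactly $T=(H+1)^{s-1}$ of these boxes.

**Algorithm 2.** Let $\psi$ and $L$ be given.

i) Generate a scrambled $(t,m,s-1)$-net $\boldsymbol x_1,\dots,\boldsymbol x_M$ in base $b$. Start with counters $S(R)=0$ for $R\in\mathcal D$.

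ii) For $n=1,\dots,M$ do the following.

- Let $\theta_n$ be the number $(H^2T)^{-1}\sum_{R\ni\boldsymbol x_n}S(R)$, truncated to $[-1,1]$.
- Draw $u_n\in[0,1]$ from the density $1+\theta_n(2u-1)$.
- Accept $\boldsymbol x_n$ and set $\xi_n=1$ if $(\boldsymbol x_n,u_n)\in A$. Otherwise set $\xi_n=0$.
- Add $\xi_n-\psi(\boldsymbol x_n)/L$ to $S(R)$ for every $R\in\mathcal D$ containing $\boldsymbol x_n$.

iii) Return the set $Y_N$ of accepted points.

Each proposal costs one evaluation of $\psi$ and $T$ counter updates, and only visited counters need to be stored. The algorithm does not use $C$, $\mathcal M_A$ or the smoothness of $\psi$.

**Lemma 7.** For every measurable $\psi:[0,1]^{s-1}\to[0,L]$ and $1\le q<\infty$, the quantity
$$\mathcal E_0=\sup_{\boldsymbol z}\Big|\sum_{n=1}^M(\xi_n-f(\boldsymbol x_n))1_{[\boldsymbol 0,\boldsymbol z)}(\boldsymbol x_n)\Big|$$
satisfies $\|\mathcal E_0\|_q\lesssim m^{s+1}$.

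*Proof.* We condition on the net throughout. Put $\eta=H^{-2}$, $f_n=f(\boldsymbol x_n)$ and $\tau_n=f_n(1-f_n)$. In the Euclidean space $\mathbb R^{\mathcal D}$ define
$$v_n=T^{-1/2}(1_R(\boldsymbol x_n))_{R\in\mathcal D},\qquad W_n=\sum_{i\le n}(\xi_i-f_i)v_i.$$
Then $|v_n|=1$, and $\theta_n$ is the truncation of $\eta\langle W_{n-1},v_n\rangle$. Let $\Omega_n$ be the event that truncation changes none of the first $n$ values. This event is determined by $u_1,\dots,u_{n-1}$.

We claim that for all $n\ge0$ and all $y$ with $|y|\le1$,
$$\mathbb E\big[e^{\langle y,W_n\rangle}1_{\Omega_n}\big]\le e^{2|y|^2/\eta}.\tag{8}$$
This is clear for $n=0$. Given the past, $\xi_n-f_n$ has mean $-\theta_n\tau_n$. Because the density of $u_n$ is at most $2$, its second moment is at most $2f_n(1-f_n)^2+2(1-f_n)f_n^2=2\tau_n$. Let $\beta=\langle y,v_n\rangle$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get
$$\mathbb E\big[e^{\beta(\xi_n-f_n)}\mid u_1,\dots,u_{n-1}\big]\le\exp(-\beta\theta_n\tau_n+2\tau_n\beta^2).$$
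On $\Omega_n$ we have $\theta_n=\eta\langle W_{n-1},v_n\rangle$. So the left side of (8) is at most
$$e^{2\tau_n\beta^2}\,\mathbb E\big[e^{\langle y',W_{n-1}\rangle}1_{\Omega_{n-1}}\big],\qquad y'=y-\eta\tau_n\beta v_n.$$
The vector $y'$ is deterministic, and $\eta\tau_n\le1$ gives $|y'|^2\le|y|^2-\eta\tau_n\beta^2$. Thus (8) follows by induction.

Apply (8) to $\pm y/4$. Markov's inequality gives
$$\mathbb P\big(\Omega_n\cap\{|\langle y,W_n\rangle|>H^2\}\big)\le2e^{-H^2/8}\qquad\text{for }|y|\le1.\tag{9}$$
Taking $y=v_{n+1}$ and summing over $n<M$ shows that $\mathbb P(\Omega_M^c)\le2Me^{-H^2/8}$.

Suppose that all coordinates of $\boldsymbol z$ are multiples of $2^{-H}$. Then $[\boldsymbol 0,\boldsymbol z)$ is a disjoint union of at most $T$ members of $\mathcal D$. Let $y$ be $T^{-1/2}$ times the indicator vector of these members. Then $|y|\le1$, and the sum in $\mathcal E_0$ equals $T\langle y,W_M\rangle$. By (4), rounding an arbitrary $\boldsymbol z$ down to this grid changes the sum by at most $3sb^t$. Hence (9) gives
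$$\mathbb P(\mathcal E_0>TH^2+3sb^t)\le2\big(M+(2^H+1)^{s-1}\big)e^{-H^2/8}\lesssim M^{-q}.$$
Since $\mathcal E_0\le M$ always and $TH^2\lesssim m^{s+1}$, the lemma follows. ∎

**Theorem 2.** Let $m>t$ and $1\le q<\infty$, and let $Y_N$ be the output of Algorithm 2.

(a) Suppose that $\partial A$ admits a Minkowski content. If $s\ge3$, then
$$\Big\|\bar N^{\frac12+\frac1{2(s-1)}}D^*_{N,\psi}(Y_N)\Big\|_q\lesssim(1+\mathcal M_A)^{1/2}\,(L/C)^{\frac12-\frac1{2(s-1)}}.$$
If $s=2$, then $\|\bar ND^*_{N,\psi}(Y_N)\|_q\lesssim(1+\mathcal M_A)^{1/2}(\log M)^9$.

(b) More generally, suppose that $\psi/L\in\mathcal S_{s-1}(r,K)$. If $r<(s-1)/2$, then
$$\Big\|\bar N^{\frac12+\frac r{s-1}}D^*_{N,\psi}(Y_N)\Big\|_q\lesssim K\,(L/C)^{\frac12-\frac r{s-1}}.$$
If $r=(s-1)/2$, then $\|\bar ND^*_{N,\psi}(Y_N)\|_q\lesssim K(\log M)^{8s-7}$.

*Proof.* By the triangle inequality, $\mathcal E\le Z^*(f)+\mathcal E_0$. Apply Proposition 1 with $d=s-1$ to the first term and Lemma 7 to the second. This gives $\|\mathcal E\|_q\lesssim KM^{1/2-r/(s-1)}$ for $r<(s-1)/2$, and $\|\mathcal E\|_q\lesssim Km^{8s-7}$ for $r=(s-1)/2$. Lemma 6 with $\gamma=1/2+r/(s-1)$ proves (b). Part (a) is the case $r=1/2$, by Lemma 5. ∎

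By Markov's inequality, the rate (2) holds with any prescribed probability less than one.

**Example 1.** For densities on the unit square, that is $s=3$, the bound (1) is $N^{-2/3}\sqrt{\log N}$. Under the same assumption, Algorithm 1 gives $N^{-2/3}$ and Algorithm 2 gives $N^{-3/4}$. If the density is Lipschitz, then $r=1$ and Algorithm 2 gives $N^{-1}$ up to logarithms.

**Remark 3.** The feedback leaves each driver point $(\boldsymbol x_n,u_n)$ almost uniformly distributed. Condition on the net and let $\delta_n=\mathbb E[\eta\langle W_{n-1},v_n\rangle-\theta_n]$, so that $|\delta_n|\le M\,\mathbb P(\Omega_M^c)$. We have
$$\mathbb EW_n=(\mathrm{Id}-\eta\tau_nv_nv_n^\top)\,\mathbb EW_{n-1}+\tau_n\delta_nv_n,$$
and the matrix has norm at most one. Hence $|\mathbb E\theta_n|\le2M^2\,\mathbb P(\Omega_M^c)\le4M^3e^{-H^2/8}$. The density of $(\boldsymbol x_n,u_n)$ differs from $1$ by at most this amount, which decays faster than any power of $M$.

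## 5 Lower Bounds on the Star Discrepancy

The following bounds are worst-case statements, so the density may depend on the method and on $M$. All densities in this section satisfy $1/4\le\psi\le3/4$, and we take $L=1$. For our samplers $\bar N$ then lies between $M/4$ and $M$, so the powers of $M$ below match those in Theorems 1 and 2.

**Theorem 3.** Let $s\ge2$ and $0<r\le(s-1)/2$. There are $c>0$ and $M_0$, depending only on $s$ and $r$, such that the following holds for $M\ge M_0$.

(a) For every random set of $M$ driver points in $[0,1]^s$ whose law does not depend on the density, there is a density with Lipschitz constant at most $1$ and $\mathcal M_A\le3s$ for which the acceptance-rejection sample satisfies
$$\mathbb P\big(D^*_{N,\psi}\ge cM^{-\frac12-\frac1{2s}}\big)\ge\tfrac12.$$

(b) Let $s\ge3$. Consider any randomized algorithm that evaluates $\psi$ at no more than $M$ adaptively chosen points and returns a finite point set of any size. There is a density with $\mathcal M_A\le3s$ for which
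$$\mathbb P\big(D^*_{N,\psi}\ge cM^{-\frac12-\frac1{2(s-1)}}\big)\ge\tfrac12.$$

(c) For every $s\ge2$ and every algorithm of the kind described in (b), there is a density $\psi\in\mathcal S_{s-1}(r,1)$ for which
$$\mathbb P\big(D^*_{N,\psi}\ge cM^{-\frac12-\frac r{s-1}}\big)\ge\tfrac12.$$

*Proof.* Put $d=s-1$, let $k$ be even, and let $h=1/k$. Split the test box $B=[0,\frac12)\times[0,1)^{d-1}$ into $J=k^d/2$ cubes $Q_i$ of side $h$, with lower corners $\boldsymbol c_i$. Let $\phi_i\ge0$ vanish outside $Q_i$ and have integral $I$, the same for all $i$. Let $Q_i'$ and $\phi_i'$ be their translates by $(\frac12,0,\dots,0)$. We use the random density
$$\psi=y+\sum_{i=1}^J\epsilon_i(\phi_i-\phi_i'),$$
where $y\in[\frac13,\frac23]$ and the $\epsilon_i$ are independent Bernoulli variables of mean $\rho\le1/2$, independent of everything else. Then $\int\psi=y$, and the target mass of $B$ is $\frac12+(I/y)\sum_i\epsilon_i$.

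Suppose we condition on information that determines $y$, the output and at most $J/2$ of the $\epsilon_i$, and leaves the joint law of the others unchanged. The sum of the others is binomial with variance at least $J\rho/4$. By the Berry–Esseen theorem, it lies in any given interval of length $\sqrt{J\rho}/10$ with probability at most $(5\sqrt{2\pi})^{-1}+O((J\rho)^{-1/2})$. This is less than $1/10$ for large $J\rho$. Testing with $B$ therefore gives
$$D^*_{N,\psi}\ge I\sqrt{J\rho}/20\qquad\text{with conditional probability at least }9/10.\tag{10}$$
For an empty output, (10) is trivial with the parameters below. In each part we show that, with probability more than $1/2$, the density lies in the required class and the inequality in (10) holds. Fubini's theorem then provides a fixed density.

Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^d$, such that $0\le\varphi\le1/4$ and $|\nabla\varphi|\le1$.

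(a) Let $k$ be the least even integer with $k^s\ge240M$. Take $\rho=1/2$, $\phi_i(\boldsymbol x)=h\varphi((\boldsymbol x-\boldsymbol c_i)/h)$, and $y$ uniform on $[\frac13,\frac23]$ independently of the driver. The density is smooth and $1$-Lipschitz. Hence $\mathcal M_A$ equals the surface area of $A$, which is at most $1+\sqrt2+2d\le3s$.

Call $i$ touched if a driver point lies in $(Q_i\cup Q_i')\times[y-h,y+h]$. Untouched indices do not affect any decision. The expected number of touched indices is at most $6hM\le J/20$. So with probability at least $9/10$ there are at most $J/2$ of them. On this event, condition on the driver, on $y$ and on the touched $\epsilon_i$. Then (10) applies, and $I\sqrt{J\rho}$ is of order $h^{(s+1)/2}$, that is, of order $M^{-1/2-1/(2s)}$.

For (b) and (c), let $y=1/2$ and let $k$ be the least even integer with $J\ge2M$. Condition on the internal randomness of the algorithm, and reveal $\epsilon_i$ whenever it evaluates $\psi$ in $Q_i\cup Q_i'$. This determines the output and reveals at most $J/2$ variables. Each query depends only on variables already revealed, so the others keep their joint law. Thus (10) applies.

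(b) Take $\rho=h$ and $\phi_i=\frac141_{Q_i}$. Since $d\ge2$, we have $J\rho=k^{d-1}/2\to\infty$. By Chebyshev's inequality, $\sum\epsilon_i\le k^{d-1}$ with probability tending to one. The boundary of $A$ is a finite union of flat pieces, so $\mathcal M_A$ is its area. Each raised or lowered column adds at most $2dh^{d-1}/4$ to this area. Hence, with probability tending to one,
$$\mathcal M_A\le2s+dh^{d-1}\sum_i\epsilon_i\le3s.$$
Here $I\sqrt{J\rho}$ is of order $h^{(d+1)/2}$, that is, of order $M^{-1/2-1/(2d)}$.

(c) Take $\rho=1/2$ and $\phi_i(\boldsymbol x)=h^r\varphi((\boldsymbol x-\boldsymbol c_i)/h)$. For $j\le k$, the constant $1/2$ approximates $\psi$ within $h^r\le j^{-r}$. For $j>k$, Taylor polynomials of degree $d$ on the cubes of side $1/j$ approximate $\psi$ within
$$c_\varphi h^r(jh)^{-d-1}\le c_\varphi j^{-r}.$$
After multiplying $\varphi$ by a small constant we have $c_\varphi\le1$, and then $\psi\in\mathcal S_d(r,1)$. Here $I\sqrt{J\rho}$ is of order $h^{r+d/2}$, that is, of order $M^{-1/2-r/d}$. ∎

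## References

1. C. Aistleitner and J. Dick. Low-discrepancy point sets for non-uniform measures. *Acta Arithmetica*, 163, 345–369, 2014.
2. R. Alweiss, Y.P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *Proceedings of STOC 2021*, 14–20.
3. D. Arbour, D. Dimmery, T. Mai and A. Rao. Online balanced experimental design. arXiv:2203.02025, 2022.
4. N.S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation in *Journal of Complexity*, 31, 502–516, 2015.
5. J. Beck. Some upper bounds in the theory of irregularities of distribution. *Acta Arithmetica*, 43, 115–130, 1984.
6. P.J. Bickel and M.J. Wichura. Convergence criteria for multiparameter stochastic processes and some applications. *Annals of Mathematical Statistics*, 42, 1656–1670, 1971.
7. D.L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 75–94, 1988.
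8. J. Dick and F. Pillichshammer. *Digital Nets and Sequences*. Cambridge University Press, 2010.
9. J. Dick, D. Rudolf and H. Zhu. A weighted discrepancy bound of quasi-Monte Carlo importance sampling. arXiv:1901.08115, 2019.
10. B. Doerr. A sharp discrepancy bound for jittered sampling. *Mathematics of Computation*, 91, 1871–1892, 2022.
11. R. Dwivedi, O.N. Feldheim, O. Gurel-Gurevich and A. Ramdas. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields*, 174, 103–131, 2019.
12. E. Ezeunala, A.V. Jha and H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause II: $(1+\varepsilon)n$ samples suffice. arXiv:2609.10921, 2026.
13. Z. He and X. Wang. On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions. *SIAM Journal on Numerical Analysis*, 53, 2488–2503, 2015.
14. S. Heinrich and B. Milla. The randomized complexity of indefinite integration. *Journal of Complexity*, 27, 352–382, 2011.
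15. A.B. Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, 299–317. Springer, 1995.
16. H. Zhu and J. Dick. Discrepancy bounds for deterministic acceptance-rejection samplers. *Electronic Journal of Statistics*, 8, 678–707, 2014.
17. H. Zhu and J. Dick. Discrepancy estimates for acceptance-rejection samplers using stratified inputs. arXiv:1408.1742, 2014.
18. H. Zhu and J. Dick. A discrepancy bound for deterministic acceptance-rejection samplers beyond $N^{-1/2}$ in dimension 1. arXiv:1510.05351, 2015.
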